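# Beyond One-Step Contraction: Sharp Runge–Kutta Step Sizes for Small-Gain Nash Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The Small-Gain Nash (SGN) certificate of Sharma [18] produces a metric in which the pseudo-gradient of a game is $\alpha$-strongly monotone and $\beta$-Lipschitz. We determine which step sizes these two constants certify. For every explicit Runge–Kutta method with positive weights, we prove that the worst convergence rate over all such nonlinear operators agrees, to leading order, with the worst rate over linear operators in the plane. As $\beta/\alpha\to\infty$, the largest safe step is asymptotic to $2\alpha/\beta^2$ for Euler's method and to $2\alpha^{1/3}\beta^{-4/3}$ for Heun's method. It is of order $1/\beta$ for the classical third- and fourth-order methods. For RK4, every $h\le 1/(10\beta)$ gives $\|x^n-x^*\|\le 1.01\,e^{-0.85\alpha hn}\|x^0-x^*\|$. No smoothness beyond Lipschitz continuity is assumed. We also show that the one-step RK4 contraction asserted in [18] is false, and that positivity of the weights cannot be relaxed to nonnegativity.

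## 1 Introduction

A convergence certificate for gradient play has two parts: a geometry in which the flow $\dot x=-F(x)$ contracts, and a range of step sizes for which a discretization still converges. Sharma [18] obtains the geometry from player-wise curvature and coupling bounds, and states two step-size theorems in terms of the resulting constants $(\alpha,\beta)$. The first is the classical range $h<2\alpha/\beta^2$ for Euler's method, which certifies $O(\kappa^2)$ steps per digit of accuracy, where $\kappa=\beta/\alpha$. The second [18, Theorem 4.3] asserts that RK4 contracts by $e^{-c_4\alpha h}$ whenever $h\le C_4/\beta$, with constants depending only on the method. It would reduce the count to $O(\kappa)$.

The second assertion is false. As we show below, one-step contraction of RK4 requires $h=O(\alpha/\beta^2)$ in the worst case, whatever the norm. This leaves the question of whether RK4 *converges* for $h$ of order $1/\beta$. Stability in that range is known for linear operators [19, 22]. For nonlinear operators, classical contractivity theory [5] stops at steps of order $\alpha/\beta^2$.

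We answer the question for all explicit methods with positive weights. The proof uses monotonicity between stage points of *different* steps.

**Contributions.**

- We prove matching upper and lower bounds on the convergence rate of every such method, and obtain its step-size threshold (Theorem 4.1, Corollary 4.2). In particular, the imaginary-interval criterion for linear stability [22] extends to nonlinear monotone operators.
- We give an explicit RK4 certificate with step $1/(10\beta)$ (Theorem 4.3), and a version for constrained games (Corollary 6.1).
- We show that convergence to the equilibrium cannot be strengthened to one-step contraction (Proposition 5.1). We also show that a fourth-order method with one zero weight can fail to converge at arbitrarily small $h\beta$ (Proposition 5.2).

## 2 Preliminaries

### 2.1 Games and the SGN certificate

Consider $N$ players with $C^1$ costs $f_i$ on $\mathbb R^d=\prod_i\mathbb R^{d_i}$ and pseudo-gradient $F=(\nabla_{x_i}f_i)_i$. Fix a metric $M\succ0$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its inner product and norm. For $\beta>0$ and $0\le\alpha\le\beta$, let $\mathcal F(\alpha,\beta)$ be the class of operators, in any dimension and metric, that satisfy

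$$\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^2,\qquad \|F(x)-F(y)\|\le\beta\|x-y\|\tag{1}$$

for all $x,y$. These are the hypotheses of both step-size theorems in [18]. If $\alpha>0$, then $F$ has a unique zero $x^*$, the first-order Nash equilibrium of the unconstrained game.

SGN is a way to verify the first inequality. Suppose that, for some matrices $P_i\succ0$ and all $x,y,i$,

$$\langle x_i-y_i,F_i(x)-F_i(y)\rangle_{P_i}\ge\mu_i\|x_i-y_i\|_{P_i}^2-\sum_{j\ne i}L_{ij}\|x_i-y_i\|_{P_i}\|x_j-y_j\|_{P_j}.\tag{2}$$

For player weights $w_i>0$, let $C(w,\alpha)$ have diagonal entries $2w_i(\mu_i-\alpha)$ and off-diagonal entries $-(w_iL_{ij}+w_jL_{ji})$. If $C(w,\alpha)\succ0$, then $F$ is $\alpha$-strongly monotone in $M(w)=\operatorname{diag}(w_iP_i)$ [18, Lemma 3.2]. Our upper bounds therefore apply to every SGN game whose pseudo-gradient is $\beta$-Lipschitz in that metric.

### 2.2 Explicit Runge–Kutta methods

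Put $g=hF$ and $\tau=h\beta$, so that $g$ is monotone and $\tau$-Lipschitz. An explicit $s$-stage method is

$$Y_{n,i}=x^n-\sum_{j}a_{ij}g_{n,j},\qquad x^{n+1}=x^n-\sum_ib_ig_{n,i},\tag{3}$$

where $g_{n,i}=g(Y_{n,i})$, $\sum_ib_i=1$, and $a_{ij}=0$ for $j\ge i$. It has *positive weights* if every $b_i>0$. Expanding (3) gives the standard energy identity [4]

$$\|x^1\|^2-\|x^0\|^2=-2\sum_ib_i\langle g_{0,i},Y_{0,i}\rangle+\mathcal E,\qquad \mathcal E=\sum_{i,j}m_{ij}\langle g_{0,i},g_{0,j}\rangle,\tag{4}$$

with $m_{ij}=b_ib_j-b_ia_{ij}-b_ja_{ji}$.

We identify $\mathbb R^2$ with $\mathbb C$. On the test problem $g(y)=-zy$, one has $Y_{n,i}=R_i(z)x^n$ and $x^{n+1}=R(z)x^n$ for real polynomials $R_i$ and $R$. Here $R_1=1$, $R_i(0)=1$ and $R(z)=1+z+O(z^2)$.

**Definition 2.1 (Dissipation data).** The integer $r\ge1$ and the real number $\gamma\ne0$ are defined by

$$|R(\mathrm i\eta)|^2=1+\gamma\eta^{2r}+O(\eta^{2r+2})\qquad(\eta\in\mathbb R,\ \eta\to0).$$

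They exist because the left side is a nonconstant even polynomial. The case $\gamma<0$ is the *imaginary-interval condition*.

**Notation summary.** Throughout, $\tau=h\beta$, $\kappa=\beta/\alpha$ and $\gamma_+=\max\{\gamma,0\}$. Constants in $O(\cdot)$ depend only on the method.

## 3 Multi-Step Certificates: Definition and Geometry

### 3.1 Monotonicity gaps

The *gap* between two points is $\delta(y,y')=\langle g(y)-g(y'),y-y'\rangle\ge0$. Small gaps force $g$ to be almost affine. This fact is known from the theory of enlargements of monotone operators [3, 11].

**Lemma 3.1 (Gaps control nonlinearity).** *For every convex combination $\bar y=\sum_i\lambda_iy_i$,*

$$\Big\|\sum_i\lambda_ig(y_i)-g(\bar y)\Big\|^2\le4\tau\sum_{i<j}\lambda_i\lambda_j\,\delta(y_i,y_j).$$

### 3.2 Existence of a certificate

In this subsection the slopes $g_p$, indexed by $p=(n,i)$ with $n\ge0$, are independent vector variables, and (3) defines the points $Y_p$.

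Let $\mathcal V$ be the space of finitely supported real arrays $c=(c_p)$, with basis $e_p$ and shift $Se_{n,i}=e_{n+1,i}$. Write $g(c)=\sum_pc_pg_p$ and $Y(c)=\sum_pc_pY_p$. The *symbol* of $c$ is

$$\pi_c(z)=\sum_{n,i}c_{n,i}R(z)^nR_i(z).$$

Let $\mathcal V_k$ consist of the arrays whose symbol is divisible by $z^k$.

Let $\mathcal Q$ be the span of the quadratic forms $c\cdot c':=\langle g(c),g(c')\rangle$, with $S(c\cdot c')=Sc\cdot Sc'$. It contains $\mathcal E$ and all gaps $\delta_{pq}=\langle g_p-g_q,Y_p-Y_q\rangle$. Let $\mathcal Z$ be the span of the products $c\cdot c'$ with $c,c'\in\mathcal V_{r-1}$. Finally, set

$$I=\{0,\dots,r\}\times\{1,\dots,s\},\qquad\mathcal D=\sum_{p,q\in I}\delta_{pq}.$$

**Lemma 3.2 (Multi-step certificate).** *If the weights are positive, there are $W\in\mathcal Q$, $Z\in\mathcal Z$ and finitely many $\lambda_{pq}\ge0$ such that*

$$\mathcal E+\mathcal D+\sum_{p,q}\lambda_{pq}\delta_{pq}=W-SW+Z.\tag{5}$$

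The term $W-SW$ telescopes along a trajectory, and $Z$ has the size of the energy error on a rotation. The spare term $\mathcal D$ pays, through Lemma 3.1, for the nonlinear part of $Z$. The proof (Appendix A.2) shows that, modulo telescoping terms and $\mathcal Z$, the cone generated by the gaps is a linear space containing $\mathcal E$.

## 4 Discrete-Time Dynamics: Sharp Step Sizes

### 4.1 Methods with positive weights

**Theorem 4.1 (Sharp convergence rate).** *Fix an explicit Runge–Kutta method with positive weights. There are $\tau_0,K>0$, depending only on the method, with the following property. Let $0\le\alpha\le\beta$ and $0<\tau=h\beta\le\tau_0$, and put*

$$\theta_\pm=1-2\alpha h(1\mp K\tau)+\gamma_+\tau^{2r}(1\pm K\tau).$$

*(a) For every $F\in\mathcal F(\alpha,\beta)$, every zero $x^*$ of $F$, and all $x^0$ and $n$,*

$$\|x^n-x^*\|^2\le(1+K\tau^2)\,\theta_+^{\,n}\,\|x^0-x^*\|^2.$$

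*(b) Some linear $F\in\mathcal F(\alpha,\beta)$ on $\mathbb R^2$ satisfies $\|x^n\|^2\ge\theta_-^{\,n}\|x^0\|^2$ for all $x^0$ and $n$.*

*(c) If $\gamma<0$ and $F\in\mathcal F(0,\beta)$ has a zero, then $x^n$ converges to a zero of $F$.*

The proof is in Appendix A.3. For $\alpha>0$, let $h_*(\alpha,\beta)$ be the largest number such that, for all $0<h<h_*$, the method converges to $x^*$ for every $F\in\mathcal F(\alpha,\beta)$ and every $x^0$.

**Corollary 4.2 (Step-size threshold).** *Assume positive weights. If $\gamma<0$, then $\beta h_*$ lies between two positive constants. If $\gamma>0$, then*

$$\beta h_*=(1+o(1))\Big(\frac2{\gamma\kappa}\Big)^{1/(2r-1)}\qquad(\kappa\to\infty).$$

*Thus a step-size rule of the form $h\le\mathrm{const}/\beta$ is valid if and only if the imaginary-interval condition holds.*

### 4.2 An explicit certificate for RK4

**Theorem 4.3 (RK4 convergence).** *Let $F\in\mathcal F(\alpha,\beta)$ and $F(x^*)=0$. If $0<h\le1/(10\beta)$, then classical RK4 satisfies*

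$$\|x^n-x^*\|\le(1+h^2\beta^2)\,e^{-0.85\,\alpha hn}\,\|x^0-x^*\|\qquad(n\ge0).$$

Appendix B proves this with an explicit two-step certificate, independently of Lemma 3.2. Reducing the error by a factor $e$ costs about $47\kappa$ evaluations of $F$, against about $2\kappa^2$ under the Euler bound of [18].

**Remark (Certified balls).** Suppose (1) holds only on a ball of radius $\varrho$ about $x^*$. Then Theorem 4.3, and Theorem 4.1(a) when $\theta_+\le1$, remain valid for $\|x^0-x^*\|\le\varrho/2$. Indeed, the proofs use $F$ at step $n$ only within distance $(1+O(\tau))\|x^n-x^*\|$ of $x^*$, and for Theorem 4.3 within $1.4\|x^n-x^*\|$. The claim follows by induction, after decreasing $\tau_0$ if necessary.

### 4.3 Step-size policies in the SGN metric

| Method | $r$ | $\gamma$ | Threshold $h_*$ | Steps per digit |
|---|---|---|---|---|
| Euler | 1 | $1$ | $\sim2\alpha/\beta^2$ | $O(\kappa^2)$ |
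| Heun (second order) | 2 | $1/4$ | $\sim2\alpha^{1/3}\beta^{-4/3}$ | $O(\kappa^{4/3})$ |
| Kutta's RK3, SSPRK(3,3) | 2 | $-1/12$ | $\Theta(1/\beta)$ | $O(\kappa)$ |
| RK4, the 3/8 rule | 3 | $-1/72$ | $\Theta(1/\beta)$ | $O(\kappa)$ |

The first row is classical. To our knowledge, the others are new for nonlinear operators.

## 5 Canonical Examples: Two Limits of the Theory

Both examples live on $\mathbb R^2$, where every continuous field is the pseudo-gradient of a two-player game with scalar actions. The proofs are in Appendix C.

### 5.1 RK4 is not a one-step contraction

**Proposition 5.1.** *Let $\alpha>0$ and $600\alpha/\beta^2\le h\le1/\beta$. There is a smooth $F\in\mathcal F(\alpha,\beta)$ on $\mathbb R^2$ whose RK4 map $\Phi_h$ has Lipschitz constant greater than $1$ in every norm.*

Letting $\kappa\to\infty$ refutes [18, Theorem 4.3] for every choice of $C_4$ and $c_4$. For the given norm, failure can already be deduced from a linear example of Sun and Shu [19]. Proposition 5.1 locates it at the Euler scale and excludes a repair by change of norm.

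### 5.2 A zero weight can destroy convergence

England's fourth-order method [7] has nonzero coefficients $a_{21}=\frac12$, $a_{31}=a_{32}=\frac14$, $a_{42}=-1$, $a_{43}=2$, and weights $(\frac16,0,\frac23,\frac16)$. It has the same polynomial $R$ as RK4, so the two methods coincide on linear problems.

**Proposition 5.2.** *For every $\varepsilon>0$ there are $\alpha,\beta,h>0$ with $h\beta<\varepsilon$, and $F\in\mathcal F(\alpha,\beta)$ on $\mathbb R^2$ with $x^*=0$, such that England's method maps the unit circle to itself.*

## 6 Extensions: Constraints and Block Structure

### 6.1 RK4 for constrained games

Let $\mathcal X$ be nonempty, closed and convex, and let $\Pi$ be its metric projection. We seek $x^*\in\mathcal X$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\mathcal X$. For product sets and $M=M(w)$ with $P_i=I$, this is the first-order Nash condition.

The scheme $\Pi\circ\Phi_h$ of [18] need not fix $x^*$. For $\mathcal X=[0,\infty)\times\mathbb R$ and $F(x)=(x_1+1,\,x_1+x_2)$, we have $x^*=0$, but the second coordinate of $\Pi\Phi_h(0)$ is $h^2/2+O(h^3)$. We instead integrate the proximal augmented Lagrangian field of [6]:

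$$\widetilde F(x,u)=\big(F(x)+\beta\nu,\ \beta(u-\nu)\big),\qquad\nu=x+u-\Pi(x+u).$$

**Corollary 6.1 (Constrained RK4).** *Let $F\in\mathcal F(\alpha,\beta)$ with $\alpha>0$, and put $u^*=-F(x^*)/\beta$. RK4 applied to $\widetilde F$ with $0<h\le1/(60\beta)$ satisfies*

$$\|x^n-x^*\|\le2e^{-\alpha hn/8}\big(\|x^0-x^*\|^2+\|u^0-u^*\|^2\big)^{1/2}.$$

The feasible points $\Pi x^n$ obey the same bound.

### 6.2 Euclidean blocks

Our lower bounds concern certificates based on $(\alpha,\beta)$ alone. When $P_i=I$, the block bounds contain more information. The classical comparison argument for block iterations [2], combined with the numerical-radius power inequality [12], then improves the Euler bound of [18] as well.

**Proposition 6.2 (Projected Euler under SGN).** *Let (2) hold on $\mathbb R^d$ with $P_i=I$, let $C(w,\alpha)\succ0$ with $\alpha>0$, and let $F$ be $\beta$-Lipschitz in $M(w)$. On a product set $\mathcal X$, projected Euler with $0<h\le1/\beta$ satisfies $\|x^n-x^*\|\le2(1-\alpha h)^n\|x^0-x^*\|$.*

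## 7 Future Work

The constant $1/10$ is not optimized. We do not know whether RK4 converges on all of $\mathcal F(\alpha,\beta)$ at the value $h\beta=2.5$ used in the experiments of [18]. We also leave open which methods with zero or negative weights obey the law of Theorem 4.1, and whether a similar law holds in mirror geometry.

## 8 Related Work

Weighted monotonicity in games goes back to Rosen [16], and gain-matrix conditions for Nash dynamics appear in [8, 18]. We take the metric from this line of work and study its discretization.

The closest numerical results concern *linear* monotone operators. Tadmor [21] proved one-step stability of RK3. Sun and Shu [19] showed that RK4 is stable over two steps but not over one, and treated general methods in [20]. Tadmor [22] characterized dimension-independent stability by the imaginary-interval condition. Theorem 4.1 carries that characterization to nonlinear operators for methods with positive weights.

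For nonlinear problems, Dahlquist and Jeltsch [5] proved contractivity of positive-weight methods under cocoercivity, which under (1) gives steps of order $\alpha/\beta^2$. Convex gradient systems are treated in [17]. Ranocha [14] assumes only $\langle F(x),x\rangle\ge0$, and shows that SSPRK(3,3) can then have unbounded iterates, while certain first-order schemes are stable at steps of order $1/\beta$. Ranocha and Ketcheson [15] construct special higher-order schemes, with a step bound that may depend on the field and the initial point. Full monotonicity is what allows us to treat the standard methods.

Combining monotonicity inequalities across time is the idea behind Zames–Falb multipliers [23] and their use in algorithm analysis [10, 24]. The new ingredient here is Lemma 3.2, which proves that suitable multipliers exist for every positive-weight tableau.

Extragradient [9] already attains $O(\kappa)$ steps per digit; see [1]. Our results concern the guarantees of Runge–Kutta integrators and do not lower the oracle complexity of monotone problems.

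## 9 Conclusion

For explicit Runge–Kutta methods with positive weights, the two numbers $(r,\gamma)$ determine, to leading order, what a strong monotonicity certificate guarantees at small steps. In particular, RK4 converges at nearly the rate of the flow with steps of order $1/\beta$, although its one-step map may expand distances in every norm.

## Appendix A: Proofs of the General Results

### A.1 Proof of Lemma 3.1

Put $\bar g=\sum_i\lambda_ig(y_i)$, $m=\bar g-g(\bar y)$ and $\sigma=\sum_{i<j}\lambda_i\lambda_j\delta(y_i,y_j)$. For $t=m/(2\tau)$,

$$0\le\sum_i\lambda_i\delta(\bar y+t,y_i)=\langle g(\bar y+t)-\bar g,t\rangle+\sigma\le\tau\|t\|^2-\langle m,t\rangle+\sigma=\sigma-\frac{\|m\|^2}{4\tau}.\qquad\square$$

### A.2 Proof of Lemma 3.2

Define $T:\mathcal V\to\mathcal V$ by $Te_{n,i}=\sum_{l<n}\sum_jb_je_{l,j}+\sum_ja_{ij}e_{n,j}$. By (3),

$$Y(c)=\pi_c(0)x^0-g(Tc),\qquad\pi_c=\pi_c(0)+z\pi_{Tc},\qquad\pi_{Sc}=R\pi_c.$$

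We use three consequences.

- We have $T\mathcal V_k\subseteq\mathcal V_{k-1}$ for $k\ge1$, and $(S-1)\mathcal V_k\subseteq\mathcal V_{k+1}$.
- The space $\mathcal V_1$ consists of the arrays with sum zero. Since $(TS-ST)e_p$ does not depend on $p$, the maps $S$ and $T$ commute on $\mathcal V_1$.
- Every real polynomial is a symbol. Indeed, the symbols form a linear space that contains all powers of $R$ and is closed under $f\mapsto(f-f(0))/z$.

For $c,c'\in\mathcal V_1$, put

$$B(c,c'):=-c\cdot Tc'-c'\cdot Tc=\langle g(c),Y(c')\rangle+\langle g(c'),Y(c)\rangle=-\sum_{p,q}c_pc'_q\delta_{pq}.\tag{6}$$

Then $B(\mathcal V_r,\mathcal V_r)\subseteq\mathcal Z$. Also $\delta_{pq}=\frac12B(e_p-e_q,e_p-e_q)$, so $S$ acts on a gap by shifting both indices.

**Step 1: $\mathcal E\in\mathcal Z+\operatorname{span}B(\mathcal V_1,\mathcal V_1)$.** Write $\sim$ for congruence modulo this space. Given $c$, choose $\hat c$ with symbol $z\pi_c$. Then $T\hat c-c$ has symbol zero. If $\nu$ also has symbol zero, then $\nu\cdot(T\hat c-c)\in\mathcal Z$, and $B(\nu,\hat c)\sim0$ gives

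$$\nu\cdot c\sim-T\nu\cdot\hat c.$$

Here $T\nu$ again has symbol zero. After $r-1$ repetitions both factors lie in $\mathcal V_{r-1}$, so $\nu\cdot c\sim0$.

The class of $c\cdot c'$ therefore depends only on the two symbols; denote it by $[\pi_c,\pi_{c'}]$. The relation $B(\hat c,\hat c')\sim0$ shows that $[zf,f']=-[f,zf']$ for all polynomials $f,f'$. Hence $[f,f']=[1,f(-z)f'(z)]$, and the class of $\mathcal E$ is $[1,\chi]$, where

$$\chi(z)=\sum_{i,j}m_{ij}R_i(-z)R_j(z).$$

This polynomial is even. Applying (4) to $g(y)=-\mathrm i\eta y$ gives $\eta^2\chi(\mathrm i\eta)=|R(\mathrm i\eta)|^2-1$. So $\chi$ is a combination of monomials $z^{2k}$ with $k\ge r-1$. For these, $[1,z^{2k}]=\pm[z^k,z^k]=0$.

**Step 2: gaps are polynomial in the time lag.** Let $\mathcal N=\mathcal Z+(S-1)\mathcal Q$. For $t\in\mathbb Z$, let $\phi_{ij}(t)$ be the class of $\delta_{(n,i),(n+t,j)}$ in $\mathcal Q/\mathcal N$. It does not depend on $n\ge\max\{0,-t\}$. By (6), for $c,c'\in\mathcal V_1$ and $t\ge0$,

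$$B(c,S^tc')\equiv-\sum c_{n,i}\,c'_{n',j}\,\phi_{ij}(t+n'-n)\pmod{\mathcal N}.\tag{7}$$

Take $c$ and $c'$ to be arbitrary shifts of $(S-1)^re_{0,i}$ and $(S-1)^re_{0,j}$. Both lie in $\mathcal V_r$, so the $2r$-th difference of $\phi_{ij}$ vanishes on $\mathbb Z$. Thus $\phi_{ij}$ is a polynomial in $t$, and the classes of all gaps span a finite-dimensional space $\mathcal G$.

**Step 3: a linear functional $\ell$ on $\mathcal G$ that is nonnegative on all gaps is zero.** Suppose the real polynomials $f_{ij}=\ell\circ\phi_{ij}$ are not all zero. Let $k$ be their largest degree, and let $A_{ij}$ be the coefficient of $t^k$ in $f_{ij}$. The polynomials are nonnegative on $\mathbb Z$ and satisfy $f_{ij}(t)=f_{ji}(-t)$. Hence $k$ is even and $A_{ij}=A_{ji}\ge0$.

Put $\sigma_i(c)=\sum_nc_{n,i}$. By (7), the coefficient of $t^k$ in $\ell B(c,S^tc')$ is $-\sigma(c)^\top A\,\sigma(c')$. Any $c\in\mathcal V_1$ can be moved into $\mathcal V_r$ by subtracting multiples of $(S-1)^je_{0,1}$, $1\le j<r$, and this does not change $\sigma(c)$. Since $B(\mathcal V_r,\mathcal V_r)\subseteq\mathcal N$, it follows that

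$$\text{the coefficient of }t^k\text{ in }\ell B(c,S^tc')\text{ vanishes for all }c,c'\in\mathcal V_1.\tag{8}$$

The choice $c=c'=e_{0,i}-e_{0,j}$ gives $2A_{ij}=A_{ii}+A_{jj}$. To reach a contradiction, it suffices to show that every $A_{ii}=0$. If $k=0$, this follows from $f_{ii}(0)=0$.

Let $k>0$. Define the linear map $\Theta_t$ on $\mathcal Q$ by $\Theta_t(c\cdot c')=(S^t-1)c\cdot(S^t-1)c'$. The differences $x^{n+t}-x^n$ satisfy (3) with slopes $g_{n+t,i}-g_{n,i}$, so (4) gives

$$\|x^{t+1}-x^1\|^2-\|x^t-x^0\|^2=-2\sum_ib_i\delta_{(0,i),(t,i)}+\Theta_t\mathcal E.$$

The left side lies in $(S-1)\mathcal Q$, and $\Theta_t\mathcal Z\subseteq\mathcal Z$. By Step 1, $\sum_ib_if_{ii}(t)$ is therefore a fixed finite linear combination of expressions

$$\ell B\big((S^t-1)c,(S^t-1)c'\big)=2\ell B(c,c')-\ell B(c,S^tc')-\ell B(c',S^tc),$$

with $c,c'\in\mathcal V_1$. By (8), none of these has a $t^k$ term. Hence $\sum_ib_iA_{ii}=0$. Since $b_i>0$ and $A_{ii}\ge0$, every $A_{ii}$ vanishes.

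**Step 4: conclusion.** A convex cone that is a proper subset of a finite-dimensional space lies in a closed half-space through the origin. By Step 3, the finite nonnegative combinations of gaps therefore fill $\mathcal G$. By Step 1 and (6), the class of $-(\mathcal E+\mathcal D)$ lies in $\mathcal G$. Writing it as such a combination gives (5). $\square$

### A.3 Proof of Theorem 4.1 and Corollary 4.2

Translate so that $x^*=0$, and decrease $\tau_0$ as needed. Along a trajectory, write $c[n]=g(S^nc)$, and write $Q[n]$ for the value of $S^nQ$. For bounded $k$, the Lipschitz condition gives

$$\|g(x^n)\|\le\tau\|x^n\|,\qquad\|g_{n+k,i}-g(x^n)\|=O(\tau\|g(x^n)\|).\tag{9}$$

Set $\omega=(S-1)^{r-1}e_{0,1}$, $\xi_n=\omega[n]$ and $\varepsilon_n=(\tau\mathcal D[n])^{1/2}$. Since $\pi_\omega=z^{r-1}+O(z^r)$, we have $\mathcal V_{r-1}=\mathbb R\omega\oplus\mathcal V_r$.

**Higher-order terms.** Let $c\in\mathcal V_1$ be supported in $I$. It equals $\|c\|_1/2$ times a difference of two probability vectors. Apply Lemma 3.1 to each, and the Lipschitz bound to their barycenters. Since $Y(S^nc)=-(Tc)[n]$, we obtain

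$$\|c[n]\|\le\tau\|(Tc)[n]\|+2\|c\|_1\varepsilon_n.\tag{10}$$

Let $X_n$ be the maximum of $\|c[n]\|$ over all $c\in\mathcal V_r$ supported in $I$ with $\|c\|_1\le1$. For such $c$, the array $Tc$ lies in $\mathcal V_{r-1}$ and is supported in $I$. So (10) gives $X_n\le O(\tau)(\|\xi_n\|+X_n)+2\varepsilon_n$, and hence

$$X_n=O(\tau\|\xi_n\|+\varepsilon_n).\tag{11}$$

Regard an arbitrary $c\in\mathcal V_r$ as a vector of $s$ polynomials in $S$, and divide each by $(S-1)^r$. This writes $c$ as a finite sum of shifts of elements of $\mathcal V_r$ supported in $I$. Thus $\|c[n]\|$ is bounded by a fixed finite combination of the $X_{n+k}$.

**The remainder in (5).** We can write $Z=\gamma'\,\omega\cdot\omega+Z'$, where $Z'$ is a finite sum of products with one factor in $\mathcal V_{r-1}$ and the other in $\mathcal V_r$. To find $\gamma'$, evaluate (5) on $g(y)=-\mathrm i\eta y$ with $x^0=1$. All gaps vanish, and

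$$\mathcal E=|R(\mathrm i\eta)|^2-1,\qquad W-SW=O(\eta^2)\big(1-|R(\mathrm i\eta)|^2\big),\qquad Z=\gamma'\eta^{2r}+O(\eta^{2r+1}).$$

Hence $\gamma'=\gamma$.

For a general trajectory and some fixed $k_0\ge1$, we have $Z'[n]=O\big(\sum_{k<k_0}(\|\xi_n\|X_{n+k}+X_{n+k}^2)\big)$. By (11) and Young's inequality, there is a constant $K_1$ such that, for small $\tau$,

$$Z[n]\le\gamma\|\xi_n\|^2+\sum_{k=0}^{k_0-1}\Big(K_1\tau\|\xi_{n+k}\|^2+\frac{\mathcal D[n+k]}{2k_0}\Big).$$

Each $Q[n+k]$ differs from $Q[n]$ by a telescoping term. Absorb these terms into $W$, obtaining a form $\widetilde W$ with bounded support and bounded coefficients. Since gaps are nonnegative, (5) yields

$$\mathcal E[n]\le\widetilde W[n]-\widetilde W[n+1]+(\gamma+O(\tau))\|\xi_n\|^2-\tfrac12\mathcal D[n].$$

**The Lyapunov function.** Put $V_n=\|x^n\|^2+\widetilde W[n]$. By (9), $V_n=(1+O(\tau^2))\|x^n\|^2$ and $\|Y_{n,i}\|=(1+O(\tau))\|x^n\|$. Now (4) and strong monotonicity give

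$$V_{n+1}\le V_n-2\alpha h(1-O(\tau))\|x^n\|^2+(\gamma+O(\tau))\|\xi_n\|^2-\tfrac12\mathcal D[n].\tag{12}$$

**Part (a).** If $\gamma<0$, the last two terms of (12) are nonpositive. If $\gamma>0$, apply (10) to $T^j\omega$ for $0\le j<r-1$. The entries of $T^{r-1}\omega$ sum to $1$, so (9) gives

$$\|\xi_n\|\le(1+O(\tau))\tau^r\|x^n\|+O(\varepsilon_n).$$

By Young's inequality, the last two terms of (12) then sum to at most $\gamma\tau^{2r}(1+O(\tau))\|x^n\|^2$. In both cases $V_{n+1}\le\theta_+V_n$ for a suitable $K$, which proves (a).

**Part (b).** If $\gamma<0$, take $F(x)=\alpha x$. Then $R(-\alpha h)^2=1-2\alpha h(1+O(\tau))$.

If $\gamma>0$, take $g(y)=(\alpha h-\mathrm i\eta)y$ with $\eta^2=\tau^2-\alpha^2h^2$. For $0\le a\le\alpha h$, the derivative of $|R(-a+\mathrm i\eta)|^2$ in $a$ is $-2+O(\tau)$. Also $\eta^{2r}=\tau^{2r}+O(\alpha h\tau)$. Hence

$$|R(-\alpha h+\mathrm i\eta)|^2=1-2\alpha h(1+O(\tau))+\gamma\tau^{2r}(1+O(\tau)).$$

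In both cases the squared one-step factor is at least $\theta_->0$ for suitable $K$ and $\tau_0$.

**Part (c).** The iterates are bounded by (a), and $\xi_n\to0$ by (12). The vector $\xi_n$ is the $(r-1)$-th forward difference of $g(x^n)$.

If the second differences of a bounded sequence $y_n$ tend to zero, so do its first differences, because $y_{n+k}-y_n=k(y_{n+1}-y_n)+o(1)$ for each fixed $k$. Repeating this argument gives $g(x^{n+1})-g(x^n)\to0$. Applying (9) within each step then gives

$$\|x^{n+k}-x^n\|\ge\tfrac k2\|g(x^n)\|-o(1)$$

for each fixed $k$. Boundedness forces $g(x^n)\to0$. Every cluster point is thus a zero of $F$. Applying (a) to such a zero, starting from iterates close to it, proves convergence. $\square$

**Corollary 4.2.** Let $\gamma>0$ and $\tau\le\tau_0$. By (a), the method converges if $\gamma\tau^{2r-1}(1+K\tau)<2\kappa^{-1}(1-K\tau)$. By (b), it can diverge if $\gamma\tau^{2r-1}(1-K\tau)>2\kappa^{-1}(1+K\tau)$. This gives the asymptotic formula.

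If $\gamma<0$, then $\theta_+<1$ for all $\tau<\min\{\tau_0,1/K\}$. The example $F(x)=\beta x$ bounds $\beta h_*$ from above, since $R$ is a nonconstant polynomial. $\square$

## Appendix B: The Explicit RK4 Certificate

We prove Theorem 4.3, with $x^*=0$ and $\tau\le1/10$. One step has stages

$$Y_1=x,\qquad Y_2=x-\tfrac12g_1,\qquad Y_3=x-\tfrac12g_2,\qquad Y_4=x-g_3,$$

and returns $x'=x-k$, where $k=(g_1+2g_2+2g_3+g_4)/6$. In this appendix a prime denotes the next step, and $\Delta a=a'-a$. For vectors we abbreviate $\langle a,b\rangle$ to $ab$ and $\|a\|^2$ to $a^2$. Define

$$u=g_1-g_2,\quad v=g_2-g_3,\quad p=u+v,\quad e=g_1-2g_3+g_4,\quad\rho=g_1'-g_4,$$

$$E=g_1+g_1'-2g_3,\quad H=g_2+g_2'-2g_1',\quad J=E+H,\quad\zeta=\Delta v,\quad\bar v=\tfrac12(v+v').$$

Then $e=E-\rho$ and $\Delta u=2v-J$. The error term in (4) is given by

$$36\mathcal E=-8v^2+4ve+e^2-12uv.\tag{13}$$

### B.1 Three identities

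Let $D_i=\delta(Y_i,Y_i')$ and $X=\delta(Y_2,Y_3')+\delta(Y_3,Y_2')$. Then

$$\begin{aligned}
D_1+2D_2+2D_3+D_4&=-\Delta(3k^2+v^2)+\tfrac1{12}(2\zeta+\Delta e)^2+\zeta J,\\
D_3-D_2&=\Delta\big(v(g_1+p)-\tfrac12p^2-\tfrac56v^2\big)+2uv+(\bar v-\tfrac12E)J+\tfrac13\zeta^2+\zeta(\tfrac16e-\tfrac12E),\\
X-D_2-D_3&=\tfrac12\Delta(v^2-uv)-uv-\tfrac12\zeta^2-\tfrac12\zeta J.
\end{aligned}$$

For the first, apply (4) and (13) to the difference of the two steps, and use

$$\zeta\,\Delta u=\Delta(v^2)-\zeta^2-\zeta J.$$

The third follows from the same relation and $X-D_2-D_3=-\frac12(vu'+v'u)$. For the second, start from $D_3-D_2=\zeta k+\frac12\Delta g_2\,\Delta p$ and substitute

$$k=\tfrac12(g_1+g_1'-E)+\tfrac16(e+2v),\quad\Delta g_1=E-2p,\quad\Delta g_2=\Delta g_1-\Delta u,\quad\Delta p=2\bar v-J.$$

Multiply the three identities by $18$, $12$ and $12$. Their left sides add up to

$$\Lambda=18D_1+12D_2+36D_3+18D_4+12X.$$

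Adding (13) cancels the term $uv$ and gives $36\mathcal E+\Lambda=\Delta U+\Xi$, where

$$\begin{aligned}
U&=-54k^2+12vg_1-6u^2-6uv-16v^2,\\
\Xi&=-8v^2+4\zeta^2+e^2+\tfrac32(\Delta e)^2-6E^2-6EH+4ve\\
&\qquad+12\bar vE+12(\bar v+\zeta)H+2\zeta(E+2\rho)+6\zeta e'.
\end{aligned}$$

### B.2 Upper bound for $\Xi$

Use the inequalities

$$\tfrac32(\Delta e)^2\le3e^2+3e'^2,\qquad-6EH\le3E^2+3H^2,\qquad4ve\le v^2+4e^2,$$

$$12\bar vE\le2\bar v^2+18E^2,\qquad12(\bar v+\zeta)H\le2(\bar v+\zeta)^2+18H^2,$$

$$2\zeta(E+2\rho)\le\zeta^2+(E+2\rho)^2,\qquad6\zeta e'\le3\zeta^2+3e'^2.$$

We also have $2\bar v^2+2(\bar v+\zeta)^2=4v^2+4\Delta(v^2)+\zeta^2$ and

$$14e^2+(E+2\rho)^2=15E^2-24E\rho+18\rho^2\le18E^2+66\rho^2.$$

Together these give

$$\Xi\le\Delta(4v^2+6e^2)-3v^2+33E^2+21H^2+9\zeta^2+66\rho^2.\tag{14}$$

### B.3 Lower bound for $\Lambda$

By Lemma 3.1, $\|g(y)+g(\tilde y)-2g(\frac{y+\tilde y}2)\|\le2\sqrt{\tau\delta(y,\tilde y)}$. The stages satisfy

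$$Y_1+Y_1'-2Y_3=\tfrac16(4v-E+\rho),\qquad Y_2+Y_2'-2Y_1'=\tfrac16(2v-2E-\rho),$$

$$(Y_2+Y_3')-(Y_3+Y_2')=\tfrac12(2v-E-H).$$

Therefore

$$\begin{aligned}
\|E\|&\le2\sqrt{\tau D_1}+\tfrac\tau6\|4v-E+\rho\|,\\
\|H\|&\le2\sqrt{\tau D_2}+\tfrac\tau6\|2v-2E-\rho\|,\\
\|\zeta\|&\le\sqrt{8\tau X}+\tfrac\tau2\|2v-E-H\|.
\end{aligned}$$

Square these using $(a+b)^2\le\frac54a^2+5b^2$ and $\tau\le1/10$. Discarding $D_3,D_4\ge0$ and applying Cauchy–Schwarz, we get

$$\begin{aligned}
\Lambda&\ge36E^2+24H^2+12\zeta^2-\tfrac1{20}(4v-E+\rho)^2-\tfrac1{30}(2v-2E-\rho)^2-\tfrac3{20}(2v-E-H)^2\\
&\ge36E^2+24H^2+12\zeta^2-1.2(v^2+E^2+\rho^2)-0.9(v^2+E^2+H^2).
\end{aligned}\tag{15}$$

### B.4 Decay of the modified energy

Put $W=-U-4v^2-6e^2$. By (14) and (15),

$$36\mathcal E+\Delta W\le-0.9(v^2+E^2)+67.2\rho^2.$$

Since $Y_4-Y_1'=\frac16(E-\rho+2v)$, the Lipschitz bound gives $59\|\rho\|\le\|E\|+2\|v\|$. So $\rho^2\le(v^2+E^2)/600$, and $36\mathcal E+\Delta W\le0$. By (4), the function $V=\|x\|^2+W/36$ satisfies

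$$\Delta V\le-2\alpha h\sum_ib_i\|Y_i\|^2.$$

Let $G=\|g_1\|\le\tau\|x\|$. The Lipschitz bound gives, in turn,

$$\|u\|\le\tfrac G{20},\quad\|v\|\le\tfrac G{400},\quad\|g_4-g_1\|\le0.11G,\quad\|e\|\le0.22G,\quad\|k-g_1\|\le0.06G.$$

Hence $|W-54k^2|\le G^2$ and $0\le W\le72G^2$, so that

$$\|x\|^2\le V\le(1+2\tau^2)\|x\|^2\le1.02\|x\|^2.$$

Moreover $\sum_ib_i\|Y_i-x\|\le0.52G$, so Jensen's inequality gives $\sum_ib_i\|Y_i\|^2\ge0.89\|x\|^2$. We conclude that $V'\le(1-1.7\alpha h)V$. Iterating and taking square roots proves the theorem. $\square$

## Appendix C: Proofs for the Examples and Extensions

### C.1 Proof of Proposition 5.1

Put $z=-2\alpha h$, so that $|z|\le\tau^2/300\le1/300$. The numbers $R_2(z),R_3(z),R_4(z)$ all differ from $1$; let $\varrho>0$ be smaller than their distances from $1$.

Choose a smooth $\psi:\mathbb R\to[0,\beta/2]$ with $|\psi'|\le\alpha$ that equals $\beta/2$ near $-\infty$ and vanishes on $[\log\varrho,\infty)$. On $\mathbb C$, define

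$$F(x)=2\alpha x+\mathrm i\,\psi(\log|x-1|)\,(x-1),\qquad F(1)=2\alpha.$$

This field is smooth. Its Jacobian is multiplication by $2\alpha+\mathrm i\psi$, plus a rank-one map of norm at most $\alpha$. Since $3\alpha+\beta/2\le\beta$, we have $F\in\mathcal F(\alpha,\beta)$.

The stages from $x=1$ are $R_j(z)$. The Jacobian of $hF$ is $-z+\mathrm i\tau/2$ at the first stage and $-z$ at the other three. Thus $D\Phi_h(1)$ is multiplication by

$$R(z)-\frac{\mathrm i\tau}{12}\Big(1+z+\frac{z^2}2+\frac{z^3}4\Big).$$

Its squared modulus is at least $(1+z)^2+\tau^2/145\ge1-\tau^2/150+\tau^2/145>1$. So $D\Phi_h(1)$ has spectral radius greater than $1$, and hence norm greater than $1$ in every induced norm. $\square$

### C.2 Proof of Proposition 5.2

Take $h=1$, a small $\eta>0$, and $z=-\eta^6+\mathrm i\eta$. Let $\Pi$ be the projection onto the disc of radius $\varrho=1+\eta^2/16$ about $0$. For $0\le t\le\eta$, set

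$$F_t(y)=-zy+t(y-\Pi y).$$

The map $I-\Pi$ is monotone and $1$-Lipschitz, so $F_t\in\mathcal F(\eta^6,3\eta)$.

Start at $x^0=1$. The second stage $Y_2=1+z/2$ has modulus $1+\eta^2/8+O(\eta^4)$. The nonlinear term there is

$$f=t(Y_2-\Pi Y_2)=\frac{t\eta^2}{16}(1+O(\eta)).$$

The numbers $R_3(z)=1+z/2+z^2/8$ and $R_4(z)=1+z+z^2/2+z^3/4$ have modulus $1+O(\eta^4)$, and $f=O(\eta^3)$. So the stages $Y_3=R_3(z)-f/4$ and $Y_4=R_4(z)+f-zf/2$ lie inside the disc. It follows that

$$x^1=R(z)-z^2f/12.$$

For $t=0$, we get $|x^1|^2=1-(2+\frac1{72})\eta^6+O(\eta^7)<1$. For $t=\eta$, we get $|x^1|^2=1+\eta^5/96+O(\eta^6)>1$. Some intermediate $t$ therefore gives $|x^1|=1$. Since $F_t$ commutes with rotations, the unit circle is invariant. $\square$

### C.3 Proof of Corollary 6.1

The point $(x^*,u^*)$ is a zero of $\widetilde F$. As in the analysis of primal-dual flows in [13], we use a metric with a cross term:

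$$\|(x,u)\|_*^2=\|x\|^2+\|u\|^2+\tfrac\alpha\beta\langle x,u\rangle.$$

This lies between $\frac12$ and $\frac32$ times $\|x\|^2+\|u\|^2$.

Now let $x,u,\nu,f$ denote the differences of $x,u,\nu,F(x)$ between two points, and put $m=\nu-u$. Firm nonexpansiveness of $I-\Pi$ gives $\langle\nu,x+u\rangle\ge\|\nu\|^2$. Hence

$$\begin{aligned}
&\big\langle(f+\beta\nu,\ \beta(u-\nu)),\ (x,u)\big\rangle_*\\
&\qquad\ge\alpha\|x\|^2+\beta\|m\|^2+\tfrac\alpha2\big(\|u\|^2-\|x\|\|u\|-\|m\|\|u\|-\|m\|\|x\|\big)\\
&\qquad\ge\tfrac\alpha4(\|x\|^2+\|u\|^2)\ \ge\ \tfrac\alpha6\|(x,u)\|_*^2.
\end{aligned}$$

Splitting the difference of $\widetilde F$ as $(f,\beta u)+\beta(\nu,-\nu)$ shows that $\widetilde F$ is $3\beta$-Lipschitz in the product norm. Thus $\widetilde F\in\mathcal F(\alpha/6,6\beta)$ in $\|\cdot\|_*$. Apply Theorem 4.3 and convert norms, using $1.01\sqrt3<2$ and $0.85/6>1/8$. $\square$

### C.4 Proof of Proposition 6.2

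Taking $x_{-i}=y_{-i}$ in (2) shows that $f_i$ is $\mu_i$-strongly convex in $x_i$. Its gradient in $x_i$ is $\beta$-Lipschitz, so $x_i\mapsto x_i-hF_i(x)$ is $(1-h\mu_i)$-Lipschitz.

Next put $x_i=y_i+ta$ in (2), with $a$ an arbitrary unit vector, divide by $t$, and let $t\downarrow0$. This gives

$$\|F_i(y_i,x_{-i})-F_i(y)\|_2\le\sum_{j\ne i}L_{ij}\|x_j-y_j\|_2.$$

The projection acts player by player and is nonexpansive. So the vector $\sigma^n$ with entries $\sqrt{w_i}\,\|x_i^n-x_i^*\|_2$ satisfies $\sigma^{n+1}\le\Gamma\sigma^n$ entrywise, where $\Gamma_{ii}=1-h\mu_i$ and $\Gamma_{ij}=hL_{ij}\sqrt{w_i/w_j}$.

The condition $C(w,\alpha)\succ0$ gives $\frac12(\Gamma+\Gamma^\top)\preceq(1-\alpha h)I$. Since $\Gamma$ has nonnegative entries, its numerical radius is at most $1-\alpha h$. Berger's power inequality [12] implies that a matrix of numerical radius $\varrho$ has $n$-th power of norm at most $2\varrho^n$. Hence $\|\sigma^n\|_2\le2(1-\alpha h)^n\|\sigma^0\|_2$. $\square$
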